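# The Sample Complexity of Entanglement Allocation on Lattices and Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many requests does it take to allocate entanglement when the qubits form a lattice? Roll (2026) determined the minimax excess error for graph-state queries on a path, uniformly in the entanglement depth $k$. For general graphs of bounded degree, the known bounds differ by a factor of order $k^{3/2}$ and assume that the graph is bipartite. We close this gap on lattices of every dimension, at every depth, whether or not they are bipartite. On a $\nu$-dimensional lattice of $d$ qubits with no long unbranched chains, the excess after $m$ requests is of order $k^{-1/\nu}\min\{1,\sqrt{dk^{1/\nu}/m}\}$ for $k<d/2$. This rate and the path rate are cases of one law for doubling graphs, expressed through the radii of balls holding $k$ qubits. A packing form of the law holds on bipartite planar graphs of bounded degree, up to a factor two in depth. Both forms assume that unbranched chains have comparable lengths.

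## 1 Introduction

An encoder with limited entanglement cannot support every query. It has to decide which queries to give up, and its only guide is a log of earlier requests. Roll (2026, Theorem 2) showed that on a $d$-qubit path with groups of at most $k$ qubits, the best worst-case excess error is of order

$$
k^{-1}\min\{1,\sqrt{d\log(k+1)/m}\}.\tag{1}
$$

We ask what replaces this law on other graphs.

A small change to the path already changes the answer. Take a row of $t$ qubits, attach two leaves to each, and put $k=2t$. If each qubit of the row is requested about $t$ times as often as a leaf, a best encoding keeps the row and gives up $t$ leaves. Each leaf has probability of order $t^{-2}$, so comparing the leaves takes order $t^2$ requests. On a path of the same size, the corresponding budget is $t\log t$.

For general connected bipartite graphs of bounded degree, Roll (2026, Appendix C.5) places the large-sample excess between $k^{-3/2}\sqrt{d/m}$ and $\sqrt{d/m}$, and leaves the dependence on $k$ open. We show that two features of the graph decide it. The radius needed to gather $k$ qubits sets the error scale. The distance between branch points sets the number of choices per qubit. Theorem 1 combines them for doubling graphs and for graphs with an excluded minor. Theorem 2 gives the rate on lattices for all $1\le k<d$. The lower bounds apply to every randomized learner of mixed codewords.

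## 2 The memory and its loss vectors

We use Roll's model with sharp reports. A uniform target bit is flipped with probability $h<1/2$, and the result is stored as one of two $d$-qubit states $\tau_0,\tau_1$. Put $D=1-2h$. Both states lie in $\mathcal S_k$, the convex hull of states that are product across some partition into blocks of at most $k$ qubits.

The qubits are the vertices of a known connected graph $\Gamma$ with vertex set $V$. A request $v\sim\pi$ arrives after preparation, and the detector reports the eigenvalue of $K_v=X_v\prod_{u\sim v}Z_u$. The optimal decoder has error

$$
R_\pi=h+\frac D2\langle\pi,y\rangle,\qquad y_v=1-\tfrac12\bigl|\operatorname{Tr}K_v(\tau_0-\tau_1)\bigr|.
$$

Let $\mathcal Y\subseteq[0,1]^V$ be the set of attainable *loss vectors* $y$. It is compact and convex (Appendix A). A learner sees $m\ge1$ independent requests and chooses $\widehat y\in\mathcal Y$, possibly at random. The minimax excess error is

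$$
\mathfrak M_m(\Gamma,k)=\frac D2\inf_{\widehat y}\sup_\pi\Bigl[\mathbb E\langle\pi,\widehat y\rangle-\min_{y\in\mathcal Y}\langle\pi,y\rangle\Bigr].
$$

We call the bracket the *regret*.

A set $S\subseteq V$ is *feasible* if every component of $\Gamma[S]$ has at most $k$ vertices. For bipartite $\Gamma$, Roll (2026, Theorem 1 and Section 3.1) proves that $\mathcal Y$ is the convex hull of the vectors $\mathbf 1-\mathbf 1_S$ with $S$ feasible. Each nonempty such $S$ is realized by orthogonal codewords.

## 3 Which losses are unavoidable?

That description of $\mathcal Y$ fails on a triangle. Two weaker facts hold on every graph, and they suffice for lattices. In a rooted tree, let $\operatorname{desc}(v)$ count the descendants of $v$, including $v$.

**Lemma 1 (Tree inequality).** *Let $T$ be a rooted tree in $\Gamma$, not necessarily induced, with $k+j$ vertices, where $j\ge1$. Every $y\in\mathcal Y$ satisfies*

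$$
\sum_{v\in T}\min\{\operatorname{desc}(v),j\}\,y_v\ge j .
$$

**Lemma 2 (Local repair).** *Let $y\in\mathcal Y$, let $S$ be feasible, and let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. The vector equal to $0$ on $S$, to $1$ on $\partial S$, and to $y$ elsewhere belongs to $\mathcal Y$.*

In particular $\mathbf 1-\mathbf 1_S\in\mathcal Y$ on every graph. Under the weights of Lemma 1, giving up any $j$ nonroot leaves is optimal. A shallow tree with many leaves therefore creates many tied choices with little total weight. Lemma 2 lets us modify an optimal encoding in one region without knowing its form.

## 4 Learning an allocation at growing depth

Write $B(v,r)$ for the closed ball of real radius $r$. For $k<d$, let

$$
r_v(k)=\min\{r:|B(v,r)|>k\}.
$$

A *$k$-patch* is a connected set of $k+1$ vertices. Its radius is that of the subgraph it induces. Define

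$$
N_k(\varepsilon)=\max_{\mathcal P}\sum_{P\in\mathcal P}\frac{k}{\operatorname{rad}(P)},\qquad
\Sigma_k(\varepsilon)=\sum_{v:\,r_v(k)\le1/\varepsilon}\frac1{r_v(k)},
$$

where $\mathcal P$ ranges over families of disjoint $k$-patches of radius at most $1/\varepsilon$.

A *thread* is a maximal path whose interior vertices have degree two. Its ends may coincide, and a cycle graph counts as one thread. Fix integers $A$ and $\Delta$. The graph has *thread scale* $b\ge1$ if every thread has between $b$ and $Ab$ edges. Put

$$
\lambda_k=\frac{\log(1+\min\{b,k\})}{\min\{b,k\}},\qquad
\Psi_m(k)=\inf\{\varepsilon>0:\lambda_kN_k(\varepsilon)\le m\varepsilon^2\}.
$$

We consider two classes of graphs.

- **(D) Doubling.** $|B(v,2r)|\le A|B(v,r)|$ for all $v$ and all $r>0$, and either $\Gamma$ is bipartite or $b=1$.
- **(M) Excluded minor.** $\Gamma$ is bipartite and does not contain the complete graph on $A$ vertices as a minor.

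Class (M) includes trees and bipartite planar graphs. Positive constants $c,C$ depend only on $A$, $\Delta$ and, in Theorem 2, $\nu$. They may change from line to line.

**Theorem 1 (Radius, branching and the cost of learning).** *Let $\Gamma$ be connected, with maximum degree at most $\Delta$ and thread scale $b$, and suppose it satisfies (D) or (M). For all $m\ge1$ and $1\le k<d/2$,*

$$
cD\,\Psi_m(2k)\le\mathfrak M_m(\Gamma,k)\le CD\,\Psi_m(k).\tag{2}
$$

*Under (D) the two sides have the same order, and*

$$
\mathfrak M_m(\Gamma,k)=\Theta\Bigl(D\inf\{\varepsilon>0:\lambda_k\Sigma_k(\varepsilon)\le m\varepsilon^2\}\Bigr).\tag{3}
$$

*On bipartite graphs, a learner returning orthogonal codewords attains the upper bound.*

Equation (3) assigns a cost to each qubit. At accuracy $\varepsilon$, a qubit of radius $r_v\le1/\varepsilon$ costs $\lambda_k/(r_v\varepsilon^2)$ requests. Qubits of larger radius cost nothing, because a random partition already serves them well enough.

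For the lower bound, we grow a tree with many pendant paths around each patch and hide the best cutting positions on those paths (Appendix C). For the upper bound, the learner optimizes empirically where the radius is small and cuts at random elsewhere (Appendix D). The upper bound makes no use of the upper limit on thread length.

### 4.1 What happens on a lattice?

**Corollary 1 (A common radius).** *In Theorem 1, suppose that $r_v(k)$ and $r_v(2k)$ are $\Theta(r)$ for every $v$. Then*

$$
\mathfrak M_m(\Gamma,k)=\Theta\Bigl(\frac Dr\min\{1,\sqrt{m_*/m}\}\Bigr),\qquad m_*=\lambda_k\,d\,r .
$$

The table gives these orders. The lattices have comparable side lengths.

| Graph | Radius $r$ | Request scale $m_*$ |
|---|---|---|
| Path | $k$ | $d\log(k+1)$ |
| Ladder | $k$ | $dk$ |
| Square, hexagonal, heavy-hexagonal or triangular lattice | $k^{1/2}$ | $dk^{1/2}$ |
| Cubic lattice | $k^{1/3}$ | $dk^{1/3}$ |
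| Square lattice with each edge divided into $b\le k$ edges | $\sqrt{bk}$ | $d\sqrt{k/b}\,\log(b+1)$ |
| Complete binary tree | $\log(k+1)$ | $d\log(k+1)$ |

The first row recovers (1) for $k<d/2$. A ladder has the same error scale as a path, but its request scale is larger by a factor $k/\log(k+1)$. The last row gives the largest excess among bipartite planar graphs of bounded degree. Indeed, every patch has radius at least $c\log(k+1)$, and the upper bound applies with $b=1$.

On lattices we can also follow the rate until the whole memory fits in one block.

**Theorem 2 (Lattices at every depth).** *Let $\Gamma$ be connected, with maximum degree at most $\Delta$ and no thread longer than $A$. Suppose that $r^\nu/A\le|B(v,r)|\le Ar^\nu$ for all $v$ and $1\le r\le\operatorname{diam}\Gamma$, where $\nu\ge1$. For $1\le k<d$, put*

$$
j=\min\{k,d-k\},\qquad \rho=\frac{j^{1-1/\nu}}k,\qquad H=\frac{dj}k\log\Bigl(1+\frac kj\Bigr).
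$$

*Whether or not $\Gamma$ is bipartite, and uniformly in $d,k,m$,*

$$
\mathfrak M_m(\Gamma,k)=\Theta\bigl(D\min\{\rho,\sqrt{\rho H/m}\}\bigr).
$$

## 5 Related work and implications

The closest work is Roll (2026), which supplies the model and the bipartite loss region. Its path proof combines a small-loss upper bound with a lower bound that plants a least requested query. We keep that outline. The new steps are nonuniform tree workloads, a local analysis of the optimal loss, and arguments that do not need the exact region. The cut inequality behind Lemma 1 appears in Zander and Becker (2024); Li et al. (2026) use related bounds to detect multipartite entanglement. Yang and Yuan (2026) characterize minimax linear optimization at a fixed covariance by Gaussian width. Here the covariance changes with the workload, which must be chosen to make the best allocations tie.

Lemma 1 is a spreading constraint of the kind used by Even et al. (1999) and Lee (2016) to cut graphs into small pieces. Their relaxations also lose a constant factor in piece size. Dvořák and Sereni (2019) study the worst-case weight that must be deleted and obtain the $1/\log k$ scale for trees and planar graphs of bounded degree. Our random partitions come from Klein, Plotkin and Rao (1993) and Gupta, Krauthgamer and Lee (2003). Lemma 5 uses the sampling method of Clarkson and Shor (1989). The grouping in Appendix D.3 adapts the standard decomposition of a sparse graph into star forests.

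On a lattice, greater depth lowers the error scale but polynomially raises the number of requests needed to improve on that scale. Several cases remain open. Under (M), the factor two in (2) can matter when radii change abruptly between $k$ and $2k$. We have no matching bounds for very unequal threads, and some geometric hypothesis is necessary (Appendix F). Roll's biclique law concerns unbounded degree and is separate from ours. Our learners assume exact empirical optimization, and we make no claim about running time.

---

*Appendix guide.* Appendix A proves the physical lemmas, and Appendix B collects the geometry. Appendices C and D prove the two sides of (2). Appendix E derives (3), Corollary 1 and Theorem 2. Appendix F gives a counterexample outside the two graph classes. Logarithms are natural.

## A Proofs of the physical lemmas

The set $E=\{(\operatorname{Tr}K_v\tau)_v:\tau\in\mathcal S_k\}$ is compact and convex. Conjugation by $Z_v$ preserves $\mathcal S_k$ and changes only the sign of coordinate $v$. Hence the contrast vector $\mathbf 1-y$ of any codeword pair lies in $E\cap[0,1]^V$. Conversely, a state $\tau$ and its conjugate by $\prod_vZ_v$ have contrasts $|\operatorname{Tr}K_v\tau|$. Thus

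$$
\mathcal Y=\mathbf 1-(E\cap[0,1]^V),
$$

and we may write $y_v=1-\operatorname{Tr}K_v\tau$ for a single $\tau\in\mathcal S_k$.

**Proof of Lemma 1.** By linearity, it suffices to prove the inequality for $y_v=1-\operatorname{Tr}K_v\tau\ge0$ with $\tau$ product across one partition.

Let an edge $uv$ cross the partition. The restrictions of $K_u$ and $K_v$ anticommute on the block of $u$ and on the block of $v$. Their expectation pairs $(\alpha_u,\alpha_v)$ and $(\beta_u,\beta_v)$ on these blocks therefore have Euclidean norm at most one. It follows that

$$
|\operatorname{Tr}K_u\tau|+|\operatorname{Tr}K_v\tau|\le|\alpha_u\beta_u|+|\alpha_v\beta_v|\le1,
\qquad\text{so}\qquad y_u+y_v\ge1.\tag{4}
$$

Choose $j$ vertices of $T$ outside the root's block. The path from each to the root has a crossing edge, so $y$ sums to at least one along it. Add these $j$ inequalities. A vertex $v$ occurs at most $\min\{\operatorname{desc}(v),j\}$ times. ∎

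**Proof of Lemma 2.** Measure the qubits of $\partial S$ in the $Z$ basis and discard those of $S$. Prepare the graph state of $\Gamma[S]$. Apply $Z_v$ at $v\in S$ whenever the outcomes at its neighbors in $\partial S$ have product $-1$.

If the input is product across a partition, each outcome is product across the components of $\Gamma[S]$ and the old blocks with $S$ removed. The output therefore lies in $\mathcal S_k$. The expectation of $K_v$ is now one on $S$ and zero on $\partial S$. Every other $K_v$ acts trivially on $S$ and commutes with the measurement, so its expectation is unchanged. ∎

## B Geometry of patches and threads

Write $r_v=r_v(k)$, $\lambda=\lambda_k$ and $V_\varepsilon=\{v:r_v\le1/\varepsilon\}$. The radii are at least one and differ by at most one between neighbors. A connected set of radius $R$ with more than $k$ vertices contains a $k$-patch of radius at most $\min\{R,k\}$: take the start of a breadth-first search.

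### B.1 Segments

Put $s=\max\{1,\lfloor\min\{b,k\}/16\rfloor\}$. Then

$$
\min\{b,k\}\le32s,\qquad \lambda=\Theta\bigl(\log(s+1)/s\bigr)=\Theta(\lambda_{2k}),\qquad k\lambda\ge\log(k+1).
$$

If $s=1$, call every edge a *segment*. If $s\ge2$, cut each thread into segments of between $2s$ and $4s$ edges. Each then has at most $k/4$ edges and occupies at most a quarter of its thread. The ends of segments are *nodes*. We use three facts.

**(S1)** A connected set of at most $t$ vertices, where $t\ge s$, meets at most $Ct/s$ segments. If it contains $p\ge1$ nodes, it contains $p-1$ whole segments, and every segment it meets ends at one of those nodes. Otherwise it lies in one segment.

**(S2)** For $1\le r\le19s$ we have $|B(v,r)|\le Cr$. A path of this length passes through boundedly many nodes and can branch only there. Since $k\ge s$, it follows that $r_v\ge cs$.

**(S3)** An inclusion-maximal feasible set omits at most two vertices of each segment. This is trivial for $s=1$. For $s\ge2$, all vertices strictly between the first and last omitted ones could be added.

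### B.2 Covering and packing

**Lemma 3 (Covering).** *The set $V_\varepsilon$ is covered by $p$ disjoint connected sets of at most $Ck$ vertices each, where*

$$
p\max\{1,k\varepsilon/2\}\le N_k(\varepsilon/2).
$$

*Proof.* Take a maximal disjoint family of balls of radius $1/\varepsilon$ centered in $V_\varepsilon$. Run a simultaneous breadth-first search from the centers to depth $2/\varepsilon$. The resulting disjoint trees cover $V_\varepsilon$. Each contains its ball and so has more than $k$ vertices.

From each tree, repeatedly detach a lowest vertex with more than $k$ remaining descendants, together with those descendants. Each piece has at most $\Delta k+1$ vertices. Attach any remainder to the last piece. Every piece contains a $k$-patch of radius at most $\min\{2/\varepsilon,k\}$. ∎

**Lemma 4 (Doubling graphs).** *Assume (D) and $2k<d$, and let $\kappa\in\{k,2k\}$. There are centers $z$ with $r_z(\kappa)\le1/\varepsilon$ whose balls $B(z,r_z(\kappa))$ are more than $9s$ apart. Each $v$ with $r_v(\kappa)\le1/\varepsilon$ can be assigned to a center of no larger radius, so that the vertices assigned to one center lie in a ball of at most $Ck$ vertices. Moreover,*

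$$
c\,\Sigma_\kappa(\varepsilon)\le\sum_z\frac{\kappa}{r_z(\kappa)}\le N_\kappa(\varepsilon)\le2\Sigma_\kappa(\varepsilon/2),
\qquad r_v(2k)\le Cr_v(k).\tag{5}
$$

*Proof.* Scan the eligible vertices by increasing radius. Select a vertex if its ball is more than $9s$ from all selected balls, and assign it to itself. Otherwise assign it to a center that blocks it. By (S2), each $v$ is within $Cr_v(\kappa)$ of its center.

Among the vertices assigned to one center, let $v$ have the largest radius. They all lie in $B(v,Cr_v(\kappa))$. Doubling bounds its size by $C|B(v,r_v(\kappa)/2)|\le C\kappa$. This proves the first inequality in (5). The second holds because each selected ball contains a $\kappa$-patch of radius at most $r_z(\kappa)$. The third holds because $r_v(\kappa)\le2\operatorname{rad}(P)$ on any $\kappa$-patch $P$.

Finally, let $r=r_v(k)$ and suppose $|B(v,3^Ir)|\le2k<d$. For each $0\le i<I$, choose $u_i$ at distance $2\cdot3^ir$ from $v$. The balls $B(u_i,3^ir/2)$ are disjoint and lie in $B(v,3^Ir)$. Each, enlarged eightfold, contains $B(v,r)$, so each has at least $k/A^3$ vertices. Hence $I\le2A^3$. ∎

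**Lemma 5 (Nearby sets under an excluded minor).** *Assume (M). Take disjoint connected sets such that each ball of radius $2t$ meets at most $p$ of them. Call two sets neighbors if their distance is at most $t$. The sets can be ordered so that each has at most $C2^p$ earlier neighbors.*

*Proof.* Fix a subfamily of $n$ sets and keep each independently with probability $1/2$. Grow the kept sets into connected cells by simultaneous breadth-first search. Contracting the cells gives a minor of $\Gamma$. A graph excluding a fixed minor has bounded average degree (Mader, 1967), so at most $Cn$ pairs of cells are adjacent.

For two neighbors in the subfamily, take a connecting path of length at most $t$, starting at $u$. With probability at least $2^{-p}$, they are the only kept sets meeting $B(u,2t)$. The path then lies in their two cells, which must be adjacent. The subfamily therefore has at most $C2^pn$ neighboring pairs. Repeatedly placing a set of least degree last gives the order. ∎

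### B.3 Trees with many leaves

**Lemma 6.** *Let $G$ be connected, with maximum degree at most $\Delta$ and at least $t$ vertices of degree other than two. Suppose every vertex is within distance $R\ge1$ of one of $p$ centers. Then $G$ has a spanning tree with at least $ct$ leaves that splits into at most $p$ disjoint subtrees of diameter at most $CR$.*

*Proof.* Choose at least $ct$ of those vertices at pairwise distance at least three. Contract the full star of each, take a breadth-first forest from the centers, and expand the stars. A path of length $R$ expands to length at most $3R+2$. Complete the forest to a spanning tree. The chosen vertices keep their degrees, and in any tree at least half the vertices of degree other than two are leaves. ∎

We also need to *prune*. Cut the depth-first tour of a tree with $e$ edges and $\ell$ leaves into walks of at most $t$ steps. One walk spans a subtree with between one and $t$ edges and at least $\ell/\lceil2e/t\rceil$ leaves. Enlarging this subtree never reduces its number of leaves.

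## C Lower bound: hide the best cuts on a shallow tree

### C.1 Testing

A *gadget* is a set $U\subseteq V$ with weights $w\ge0$ supported on $U$, and $n$ groups of $q\ge2$ *options*. The $nq$ options are disjoint subsets of $U$, each of weight one. We require that:

1. $\langle w,y\rangle\ge n$ for every $y\in\mathcal Y$;
2. removing any one option from each group leaves a feasible subset of $U$.

The gadget's *ratio* is $n/w(U)\le1/2$. For example, by Lemma 1, any $k$-patch with unit weights is a gadget with one group of two single-vertex options.

**Lemma 7.** *Take disjoint, pairwise nonadjacent gadgets with a common $q$, group counts $n_g$ and ratios $\rho_g$. Put $Q=\sum_gn_g\rho_g$. Then*

$$
\mathfrak M_m(\Gamma,k)\ge\frac D{16}\min\Bigl\{\frac12\min_g\rho_g,\ \sqrt{\frac{Q\log q}{48m}}\Bigr\}.
$$

*Proof.* Let $\eta\le1/4$ denote the minimum. Put $a_g=\rho_g^2/Q$ and $\theta_g=\eta/\rho_g\le1/2$. Define $\mu_v=a_gw_v$ on gadget $g$ and $\mu_v=0$ off the gadgets. Then $\mu$ has total mass one, and $\sum_gn_ga_g\theta_g=\eta$.

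In each group $i$, independently plant a uniformly random option $\xi_i$. Multiply $\mu$ by $1-\theta_g$ on the planted options of gadget $g$, and divide everything by $1-\eta$. This gives a workload $\pi^\xi$. Giving up the planted options and all vertices outside the gadgets is feasible, so

$$
(1-\eta)\min_y\langle\pi^\xi,y\rangle\le\sum_gn_ga_g(1-\theta_g).\tag{6}
$$

Changing one planted option in gadget $g$ gives one-sample divergence

$$
\frac{a_g\theta_g}{1-\eta}\log\frac1{1-\theta_g}\le\frac{4\eta^2}Q .
$$

Even if the other planted options are revealed, the requests carry information at most $4m\eta^2/Q\le(\log q)/12$ about $\xi_i$.

Call a group *resolved* if one option has posterior probability above $3/4$. Its posterior then has divergence from uniform at least

$$
\tfrac34\log\frac{3q}4+\tfrac14\log\frac q{4(q-1)}\ge\frac{\log q}6 .
$$

The expected divergence is the mutual information. Each group is therefore resolved with probability at most $1/2$.

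Let $x_v$ be the posterior probability that $v$ lies in a planted option. We have

$$
1-\theta_gx_v\ge1-\tfrac34\theta_g-\theta_g(x_v-\tfrac34)_+ .
$$

Each resolved group has one option with $x_v>3/4$, and the other groups have none. The first gadget property now shows that, for any output $\widehat y$, the posterior mean of $(1-\eta)\langle\pi^\xi,\widehat y\rangle$ is at least

$$
\sum_gn_ga_g(1-\tfrac34\theta_g)-\frac14\sum_g a_g\theta_g\,\#\{\text{resolved groups of }g\}.
$$

Take expectations and subtract (6). The Bayes regret is at least $\eta/4-\eta/8=\eta/8$. Multiplying by $D/2$ proves the lemma. ∎

### C.2 A gadget near every patch

**Lemma 8.** *Within distance $4s$ of any $2k$-patch $P$ of radius $R$, there is a gadget with $q=s+1$, at least $ck/s$ groups, and ratio at least $c/R$.*

*Proof.* For $k=1$, use an edge with unit weights. Assume $k\ge2$.

*A spanning tree.* Let $G$ be the graph whose edges are the segments meeting $P$ and whose vertices are their ends. It is connected and has at most $Ck/s$ edges by (S1). Its diameter is at most $CR/s$, since $R\ge cs$ by (S2).

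Suppose $k>32As$. Then $b\le32s$, and every thread has at most $32As<k$ edges. The patch meets at least $ck/s$ threads and contains an end of each. It therefore contains at least $ck/s$ vertices of degree other than two, and these have the same degree in $G$. Lemma 6 gives a spanning tree of $G$ with diameter at most $CR/s$ and at least $ck/s$ leaves. If $k\le32As$, any spanning tree has these properties.

Let $T$ be the corresponding tree in $\Gamma$. It has diameter at most $CR$, and we claim it has at least $3k/2$ vertices. For $s=1$ it contains $P$. For $s\ge2$, a spanning tree omits at most one segment from each thread, and only from threads lying wholly in $G$. It thus keeps three quarters of the at least $2k$ edges of $\Gamma$ represented in $G$. In this case $T$ is also induced, because each segment outside it has its whole interior outside it.

*The correct size.* Prune the spanning tree with $t=\max\{1,\lfloor k/(8s)\rfloor\}$. The subtree occupies at most $k$ vertices of $\Gamma$ and has $\ell$ leaves, where $\max\{2,ck/s\}\le\ell\le t+1$. Put $n=\lfloor\ell/2\rfloor$, so that $ns\le k/2$. Enlarge the subtree inside $T$ one segment at a time, using only part of the last if necessary, until it has $k+ns$ vertices. Call the result $U$.

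A *leg* is a path $u_1,\dots,u_s$ in which $u_1$ is a leaf of $U$ and the other vertices have degree two in $U$. There are $2n$ disjoint legs. For $s=1$ they are leaves. For $s\ge2$, adding whole segments preserves at least $2n$ leaves, each ending a segment of at least $2s$ edges. A final partial segment can only lengthen one of these pendant paths or add another.

*The options.* Root $U$ outside these legs and put $w_v=\min\{\operatorname{desc}(v),ns\}/s$. Lemma 1 gives $\langle w,y\rangle\ge n$. Pair the legs. The options of a pair $(u,u')$ are

$$
\{u_a,u'_{s-a}\},\qquad 0\le a\le s,
$$

where a vertex of index zero is omitted. They are disjoint, and each has weight one because $\operatorname{desc}(u_a)=a$.

Remove one option from each pair. For $s=1$, only $k$ vertices remain. For $s\ge2$, the tree is induced, its root component has $k$ vertices, and each detached tip has fewer than $s$. The remainder is feasible in both cases.

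Finally, $\sum_v\operatorname{desc}(v)=\sum_v(1+\operatorname{depth}(v))\le CkR$. The ratio is therefore at least $c/R$. ∎

### C.3 Proof of the lower bound in (2)

Let $0<\varepsilon<\Psi_m(2k)$, so that $\lambda_{2k}N_{2k}(\varepsilon)>m\varepsilon^2$. There are $2k$-patches of radius at most $2/\varepsilon$, pairwise more than $9s$ apart, with

$$
\sum_P\frac k{\operatorname{rad}(P)}\ge cN_{2k}(\varepsilon).
$$

Under (D), this is Lemma 4 at $\varepsilon/2$. Under (M), start from a packing attaining $N_{2k}(\varepsilon)$. A patch meeting $B(v,18s)$ has at least $s$ vertices in $B(v,19s)$, so by (S2) only boundedly many do. Apply Lemma 5 with $t=9s$, color the patches greedily, and keep the best color.

The gadgets of Lemma 8 around these patches are disjoint and nonadjacent. Their ratios are at least $c\varepsilon$, and

$$
Q\log q\ge c\lambda N_{2k}(\varepsilon)\ge cm\varepsilon^2 .
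$$

Lemma 7 gives $\mathfrak M_m\ge cD\varepsilon$. Let $\varepsilon$ increase to $\Psi_m(2k)$. ∎

## D Upper bound: an optimal encoding loses little locally

We use the following partition theorem. For every $R>0$ there is a random partition of the vertices into sets of diameter at most $R$ in the graph metric, such that each vertex has a neighbor in another set with probability at most $C/R$. Call such a vertex *exposed*. The theorem holds for graphs excluding a fixed minor (Klein, Plotkin and Rao, 1993; Abraham et al., 2013, Theorem 3). It also holds for doubling metrics (Gupta, Krauthgamer and Lee, 2003), which include the graphs in (D).

**Lemma 9 (Repairing a range of radii).** *Let $k<d$, $1\le\alpha\le\beta\le\infty$ with $\alpha$ finite, and $y\in\mathcal Y$. Some $y'\in\mathcal Y$ satisfies*

$$
y'_v\le y_v\mathbf 1\{r_v\notin[\alpha,\beta]\}+\frac C\alpha\mathbf 1\{\alpha/4\le r_v\le3\beta\}.
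$$

*Proof.* Choose $t$ uniformly in $[0,\alpha/2]$ and put $W=\{v:\alpha-t\le r_v\le\beta+t\}$. Take a random partition with $R=\alpha/4$, and let $S$ be the set of unexposed vertices of $W$. The component of $v$ in $\Gamma[S]$ lies in $B(v,\alpha/4)$, and $r_v\ge\alpha/2$. Hence $S$ is feasible.

A vertex of $W\setminus S$ or $\partial S$ is exposed or lies in $\partial W$. Each event has probability at most $C/\alpha$, the second because neighboring radii differ by at most one. All vertices of $W\cup\partial W$ have radius in $[\alpha/4,3\beta]$. Apply Lemma 2 and average. ∎

### D.1 The learner

Fix $\varepsilon>2\Psi_m(k)$ and write $N=N_k(\varepsilon/2)$, so that $\lambda N\le m\varepsilon^2$. We show that regret $C\varepsilon$ is attainable. We may assume $\varepsilon\le1$.

Let $\widehat\pi$ be the empirical distribution and put $u=\widehat\pi\,\mathbf 1_{V_\varepsilon}$. Choose $\widehat y\in\mathcal Y$ minimizing $\langle u,y\rangle$. On a bipartite graph, take $\widehat y=\mathbf 1-\mathbf 1_S$ with $S$ inclusion-maximal. In every case $\widehat y$ sums to at most two on each segment, by (S3) or because $s=1$.

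The learner returns the vector that Lemma 9 produces from $\widehat y$ with $\alpha=1/\varepsilon$ and $\beta=\infty$. On a bipartite graph, it can instead draw a feasible set with that expected loss and extend it to a maximal set. This gives orthogonal codewords at no greater loss.

The returned vector is at most $\widehat y\,\mathbf 1_{V_\varepsilon}+C\varepsilon$ coordinatewise, and $\mathbb E\langle u,\widehat y\rangle\le\min_y\langle\pi,y\rangle$. The regret is therefore at most

$$
C\varepsilon+\mathbb E\sum_{v\in V_\varepsilon}(\pi_v-\widehat\pi_v)\widehat y_v .
$$

Put $\zeta_v=(\sqrt{\pi_v}-\sqrt{\widehat\pi_v})_+$. For any $\phi_v\ge\varepsilon$,

$$
\pi_v-\widehat\pi_v\le2\sqrt{\widehat\pi_v}\,\zeta_v+\zeta_v^2
\le\frac{\varepsilon\widehat\pi_v}{\phi_v}+\frac{2\phi_v\zeta_v^2}\varepsilon .\tag{7}
$$

It suffices to find such numbers $\phi_v$, possibly depending on the sample, with

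$$
\sum_{v\in V_\varepsilon}\frac{u_v\widehat y_v}{\phi_v}\le C,\tag{8}
$$

$$
\mathbb E\sum_{v\in V_\varepsilon}\phi_v\widehat y_v\zeta_v^2\le\frac{C\lambda N}m .\tag{9}
$$

We first record two deviation bounds. Divergence dominates squared Hellinger distance, so Chernoff's bound gives $\Pr(\zeta_v\ge t)\le e^{-mt^2}$ and hence $\mathbb Ee^{m\zeta_v^2/2}\le2$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the mean of a product of nonnegative decreasing functions of distinct counts is at most the product of their means. Thus every fixed $X\subseteq V$ satisfies

$$
\mathbb E\exp\Bigl(\frac m2\sum_{v\in X}\zeta_v^2\Bigr)\le2^{|X|}.\tag{10}
$$

On a segment $\sigma$, Jensen's inequality gives $\mathbb E\max_{v\in\sigma}\zeta_v^2\le(2/m)\log(2|\sigma|)\le Cs\lambda/m$. By (S1), every fixed connected set $W$ of at most $Ck$ vertices therefore satisfies

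$$
\mathbb E\sum_{v\in W}\widehat y_v\zeta_v^2\le\frac{Ck\lambda}m .\tag{11}
$$

### D.2 Doubling graphs

Take $\phi_v=1/r_v$. Compare the minimizer $\widehat y$ with its repair on $[\alpha,2\alpha]$. Lemma 9 gives

$$
\sum_{\alpha\le r_v\le2\alpha}u_v\widehat y_v\le\frac C\alpha\sum_{\alpha/4\le r_v\le6\alpha}u_v .
$$

Multiply by $2\alpha$ and sum over $\alpha=1,2,4,\dots$. Each vertex occurs boundedly often on the right, which proves (8).

For (9), group $V_\varepsilon$ by the centers of Lemma 4. By (11), a center $z$ contributes at most $Ck\lambda/(mr_z)$. These terms sum to at most $C\lambda N/m$ by (5).

### D.3 Graphs with an excluded minor

Here $\widehat y$ is the indicator of $J=V\setminus S$. We divide $J$ into classes that can be repaired separately.

**Classes.** Apply Lemma 5 with $t=2$ to the components of $\Gamma[S]$. Each has at most $\delta\le C$ earlier neighbors. Color them properly with $\delta+1$ colors. Let each component number its earlier neighbors with distinct elements of $\{1,\dots,\delta\}$, and number itself $0$.

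By maximality, every $v\in J$ is adjacent to a component. The components adjacent to $v$ are pairwise neighbors and so have distinct colors. Call the earliest the *head* of $v$. The *type* of $v$ records, for each color, the number given to the head by the adjacent component of that color, if there is one. There are at most $(\delta+2)^{\delta+1}$ types.

A *class* $X$ consists of the vertices of $J$ with a given type and head. Let $U_X$ be the union of $X$ and all components adjacent to it. Two vertices of one type that are adjacent to a common component have the same head. Consequently, the connected sets $U_X$ of any one type are disjoint.

**Proof of (8).** Adding a vertex of $X$ to $S$ creates a component of more than $k$ vertices inside $U_X$. We may therefore define $R_X$ as the least radius of a $k$-patch in $U_X$. Every ball of radius $R_X/2$ in $\Gamma[U_X]$ has at most $k$ vertices.

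Apply the partition theorem to $\Gamma[U_X]$ with $R=R_X/2$, and replace $S\cap U_X$ by the unexposed vertices. No edge joins $U_X$ to $S\setminus U_X$, so the result is feasible. Optimality of $S$ gives

$$
u(X)\le C\,u(U_X)/R_X .
$$

Put $\phi_v=\max\{\varepsilon,1/R_X\}$ for $v\in X$, and $\phi_v=1$ on $S$. The sum in (8) is at most

$$
\sum_XR_Xu(X)\le C\sum_Xu(U_X)\le C.
$$

**Proof of (9).** Use $\phi_v\le\varepsilon+R_X^{-1}\mathbf 1\{R_X\le1/\varepsilon\}$ for $v\in X$. By Lemma 3 and (11), the first term contributes at most $C\varepsilon pk\lambda/m\le C\lambda N/m$.

The second term needs a uniform bound, since the classes depend on the sample. Let $\mathcal F_v$ be the family of sets that contain $v$, lie in a connected set of at most $(\Delta+1)k$ vertices, and have at most two vertices in each segment. A class containing $v$ belongs to $\mathcal F_v$, because it is adjacent to its head and satisfies (S3).

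By (S1), such a connected set meets a connected family of at most $Ck/s$ segments, including a fixed segment at $v$. Each segment touches boundedly many others, so there are at most $e^{Ck/s}$ such families. Each segment permits at most $(4s+2)^2$ choices. Hence $|\mathcal F_v|\le e^{Ck\lambda}$, and every member has at most $Ck/s$ vertices. Put

$$
M_v=\max_{X\in\mathcal F_v}\Bigl(\sum_{x\in X}\zeta_x^2-\frac{C_1k\lambda}m\Bigr)_+ .
$$

Use (10), the inequality $a_+\le(2/m)e^{ma/2}$, and $k\lambda\ge\log(k+1)$. For a sufficiently large constant $C_1$,

$$
\mathbb EM_v\le\frac2m\,e^{Ck\lambda-C_1k\lambda/2}\le\frac1{mk^2}.
$$

The classes are disjoint, and only those meeting $V_\varepsilon$ contribute. The second term is thus at most

$$
\frac{C_1\lambda}m\sum_{X:\,R_X\le1/\varepsilon}\frac k{R_X}+\sum_{v\in V_\varepsilon}M_v .
$$

The classes of one type supply disjoint patches, so the first sum is at most $CN$. Lemma 3 gives $|V_\varepsilon|\le CkN$, so the second has mean at most $CN/(mk)\le C\lambda N/m$. This proves (9).

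Letting $\varepsilon$ decrease to $2\Psi_m(k)$ completes the upper bound in (2). ∎

## E Evaluating the law

### E.1 Equation (3) and Corollary 1

For a nonincreasing function $F$, consider $\inf\{\varepsilon:\lambda F(\varepsilon)\le m\varepsilon^2\}$. Rescaling $F$ or its argument by a constant changes this quantity by at most a constant factor. Under (D), equation (5) gives

$$
N_k(\varepsilon)\le2\Sigma_k(\varepsilon/2),\qquad \Sigma_k(\varepsilon)\le CN_{2k}(\varepsilon/C).
$$

Thus (2) implies (3), which completes Theorem 1.

Under the hypothesis of Corollary 1, every $k$-patch has radius at least $cr$. Hence $N_k(\varepsilon)\le Cd/r$ always, and $N_k(\varepsilon)=0$ for $\varepsilon>C/r$. Lemma 3 at depth $2k$ gives $N_{2k}(\varepsilon)\ge cd/r$ for $\varepsilon\le c/r$. Both sides of (2) therefore have order $D\min\{1/r,\sqrt{\lambda d/(rm)}\}$. ∎

### E.2 Proof of Theorem 2

After enlarging $A$, the hypotheses imply (D) with $b=1$. They also give $r_v(\kappa)=\Theta(\kappa^{1/\nu})$ for $1\le\kappa<d$. Corollary 1 proves the theorem for $k<d/2$.

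Let $k\ge d/2$, so that $j=d-k$. Put $R=\max_vr_v(j)=\Theta(j^{1/\nu})$. Then $\rho=\Theta(j/(dR))$ and $H=\Theta(j\log(2d/j))$.

**An encoding that uses no data.** Some $y^0\in\mathcal Y$ has every coordinate at most $C\rho$. Suppose first that all balls of radius $2R$ have at most $k$ vertices. Give up a sphere with a uniformly random center and a uniformly random radius in $\{R+1,\dots,2R\}$. At most $k$ vertices remain on each side. A vertex $v$ is lost with probability at most $|B(v,2R)|/(dR)\le C\rho$.

Otherwise $j\ge ck$, and Lemma 9 with $\alpha=\min_vr_v$ and $\beta=\infty$ supplies $y^0$.

**Upper bound.** If $H/m>\rho$, return $y^0$. Otherwise return a minimizer $\widehat y$ of $\langle\widehat\pi,y\rangle$. When at least $j$ vertices are unobserved, take the indicator of $j$ of them.

We claim that $\sum_v\widehat y_v\le2j$. This is clear in the case just described. In the other case, let $t>0$ be the $j$th smallest empirical frequency. Giving up any $j$ vertices is feasible, so $\langle\widehat\pi,\widehat y\rangle\le jt$. Fewer than $j$ vertices have frequency below $t$, and the claim follows.

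Put $L=\sum_v\widehat y_v\zeta_v^2$. The claim, (10) and Jensen's inequality give

$$
\mathbb EL\le2\,\mathbb E\max_{|X|=j}\sum_{v\in X}\zeta_v^2\le\frac4m\log\Bigl(2^j\binom dj\Bigr)\le\frac{CH}m .
$$

Also $\langle\widehat\pi,\widehat y\rangle\le\langle\widehat\pi,y^0\rangle\le C\rho$. By the first inequality of (7) and Cauchy–Schwarz, the regret is at most

$$
\mathbb E\bigl[2\sqrt{C\rho L}+L\bigr]\le C\sqrt{\rho H/m}.
$$

**Lower bound.** For bounded $d$, apply Lemma 7 to one $k$-patch with unit weights. For large $d$, the bound on threads gives at least $cd$ vertices of degree other than two. A maximal disjoint family of radius-$R$ balls has at most $d/j$ members, and every vertex is within $2R$ of a center. Lemma 6 gives a spanning tree with at least $cd$ leaves, split into at most $d/j$ pieces of diameter at most $CR$.

Prune it to a subtree with at most $k$ vertices and $\ell\ge cd$ leaves. Put $n=\min\{j,\lfloor\ell/2\rfloor\}$ and $q=\lfloor\ell/n\rfloor$. Then $n\ge cj$ and $n\log q\ge cH$. Enlarge the subtree to $k+n$ vertices, root it at a nonleaf, and put $w_v=\min\{\operatorname{desc}(v),n\}$. Form $n$ groups of $q$ leaves, each leaf being one option. By Lemma 1 this is a gadget.

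It remains to bound its weight. Vertices whose descendants all lie in their own piece have total weight at most $CdR$, since a vertex has at most $CR$ ancestors in its piece. Every other vertex lies on a path, within its piece, from the top of that piece to the attachment point of another. There are at most $CRd/j$ such vertices, each of weight at most $j$. The ratio is therefore at least $cj/(dR)\ge c\rho$, and $Q\log q\ge c\rho H$. Lemma 7 completes the proof. ∎

## F Why a geometric hypothesis is needed

Take a cubic expander on $t$ vertices, in which every set of $a\le t/2$ vertices has at least $\gamma a$ boundary edges for a fixed $\gamma>0$. Attach four leaves to each vertex and put $k=2t$, so that $k<d/2$. Every patch has radius at least $c\log k$, so $\Psi_m(k)\le C/\log k$.

Form a gadget from the expander and two leaves at each vertex. Each pair of leaves is a group. Give these leaves weight one and the expander vertices weight $2+9/\gamma$. Removing one leaf per group leaves $k$ vertices.

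To check the first gadget property, take a state product across a partition, and let $Y$ be its total loss on the expander. If no block contains more than half the expander, at least $\gamma t/2$ expander edges cross, and (4) gives $Y\ge\gamma t/6$. Otherwise one block misses only $a<t/2$ expander vertices, and $Y\ge\gamma a/3$. At least $t$ gadget vertices lie outside that block, so at least $t-3a$ leaf edges cross. By (4), the leaf losses plus $2Y$ then sum to at least $t-3a$. In both cases $\langle w,y\rangle\ge t$.

The ratio is a positive constant, so Lemma 7 gives $\mathfrak M_m\ge cD\min\{1,\sqrt{d/m}\}$. For $m\le d$, this exceeds $D\Psi_m(k)$ by a factor of order at least $\log k$. The upper bound in (2) therefore does not extend to all graphs of bounded degree.
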